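\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bZ}{\mathbf Z}
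\newcommand{\bXi}{\boldsymbol\Xi}\newcommand{\bSi}{\boldsymbol\Sigma}
\newcommand{\bOm}{\boldsymbol\Omega}\newcommand{\bDe}{\boldsymbol\Delta}
\newcommand{\bTh}{\boldsymbol\Theta}
\newcommand{\Wi}{\mathsf W}

\begin{document}
\title{Maximum-Error Outage Rates of Large Multiple-Antenna Rayleigh Slow Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study message transmission and common randomness (CR) generation over i.i.d.\ Rayleigh slow fading channels whose state is known to the receiver. The signal-to-noise ratio is fixed, and the numbers of transmit and receive antennas grow in proportion. Following Ezzine, Wiese, Deppe and Boche, we count a state as an outage if some codeword of the deterministic code is unreliable in that state. For all outage and error levels in $(0,1)$, we prove that the log-determinant outage capacity formula is then correct to first order if and only if the block-length $n$ grows faster than the number $N$ of transmit antennas. Under average error it is achievable to first order at every block-length. For $n\ge\beta_0N$, with $\beta_0$ a constant, we determine the logarithm of the optimal code size up to $O(n\sqrt N)$ and show that codewords with orthogonal rows attain it. For $N\ll n\ll N^{3/2}$ the loss is $(\kappa+o(1))N^2$ nats per block, with an explicit $\kappa>0$. Finally, we show that the outage CR capacity with $nN$ source pairs per block suffers no first-order loss.
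\end{abstract}

\section{Introduction}
On a slow fading channel a whole codeword sees a single random state, and no code works in all states. Performance is therefore measured by the $\eta$-outage capacity $C_\eta$, the largest rate that can be supported outside a set of states of probability $\eta$ \cite{OSW}. For multiple-input multiple-output (MIMO) channels it is an optimized quantile of a log-determinant \cite{Telatar}.

Ezzine, Wiese, Deppe and Boche \cite{EWDB,EWDB2} treated this formula for arbitrary state distributions and with a demanding notion of reliability: outside the outage set, \emph{every} message must be decoded with small error probability. They combined such codes with the scheme of Ahlswede and Csisz\'ar \cite{AC} for generating common randomness (CR) from correlated sources. Their outage CR capacity is the Ahlswede--Csisz\'ar function evaluated at the outage transmission capacity. They also noted that maximum and average error lead to the same capacities \cite[Remark~4]{EWDB2}. In these results the numbers of antennas are fixed and the block-length $n$ tends to infinity. We ask how far they extend when the number $N$ of transmit antennas grows with $n$.

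Earlier finite block-length results suggest that nothing should change. Yang, Durisi, Koch and Polyanskiy \cite{YDKP} showed that, for fixed antenna numbers and regular fading laws, the usual $1/\sqrt n$ rate penalty is absent. Hoydis, Couillet and Piantanida \cite{HCP} considered Rayleigh fading with $n$ proportional to the antenna numbers, and achieved the log-determinant rate up to a relative error $O(1/N)$. Both papers average the error probability over the fading. In that setting one passes from average to maximum error by discarding bad codewords. Under the criterion of \cite{EWDB} this is not possible, because the bad codewords depend on the state. Xu and Zhao \cite{XZ} found a first-order loss at proportional block-length in a correlated block fading model, under the different requirement that the error probability decay exponentially in the number of receive antennas. Gaps between the two error criteria are classical for arbitrarily varying and multi-user channels \cite{CK,Dueck}. We know of no earlier first-order gap for the point-to-point Rayleigh channel.

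Our first contribution is a lower bound on the price of the maximum-error criterion, together with a matching construction. For i.i.d.\ Rayleigh fading with proportional antenna numbers and fixed signal-to-noise ratio, a constant fraction of $C_\eta$ is lost whenever $n/N$ is bounded. Once $n/N$ exceeds a constant, we find the optimal rate to first order. It is the mutual information of an isotropic \emph{unitary} input, which is smaller than that of the Gaussian input. Our second contribution is the outage CR capacity in the same regime, with $nN$ source pairs per block. It is still governed by the log-determinant. Hence the identity of \cite{EWDB} between CR and maximum-error transmission does not extend to $n=O(N)$.

The loss arises as follows. Part of the information in a Gaussian codebook is carried by the Gram matrices of the codewords. If these matrices vary, then in a typical state some subcode is received with too little power. That subcode is an exponentially small fraction of the code, so average error ignores it, but it is too large to be decodable. We show that for large $n/N$ this costs more than the variation can gain.

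Unitary signals and the symmetrization that leads to them come from noncoherent communication \cite{MH,HM}. Their rate loss on coherent channels has been studied in integrated sensing and communication, where the sensing task constrains the Gram matrix \cite{Xiong,CRB}. In particular, \cite{CRB} splits the mutual information into a Gram part and a unitary part and gives an exact expression for the latter. We use the same split, and we need estimates for both parts that are uniform in $N$. Other borrowed tools are credited where they are used.

\quad\textit{Paper Outline:} Section~\ref{sec:model} contains the model, the two main theorems and two auxiliary theorems. Sections~\ref{sec:p1} and~\ref{sec:p2} derive the main theorems from the auxiliary ones. Section~\ref{sec:p3} proves the auxiliary coding theorem, whose converse is the core of the paper. Section~\ref{sec:p4} evaluates the mutual information of the unitary input, and Section~\ref{sec:concl} lists what remains open.

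\quad\textit{Notation:} Information is measured in nats. $H$, $h$, $I$ and $D$ denote entropy, differential entropy, mutual information and relative entropy. For a matrix $\bM$, we write $\bM^H$ for its conjugate transpose, $\|\bM\|$ for its operator norm and $\|\bM\|_F$ for its Frobenius norm. The Hermitian $N\times N$ matrices form a real Euclidean space of dimension $N^2$ with inner product $\tr(\bM\bM')$. The traceless part of $\bM$ is $\bM^\circ=\bM-N^{-1}(\tr\bM)\bI$. For a random matrix, $\Var(\bM)=\E\|\bM-\E\bM\|_F^2$. A \emph{noise matrix} has i.i.d.\ $\mathcal N_{\CC}(0,1)$ entries. A \emph{Haar frame} is a uniformly distributed matrix with orthonormal rows.

\section{System Model, Definitions and Results}\label{sec:model}
\subsection{System Model}
Terminal $A$ has $N$ antennas and Terminal $B$ has $N_R$ antennas. We use the channel of \cite{EWDB} with power $P$ and noise variance $\sigma^2$, and put $\rho=P/\sigma^2$. After rescaling, a block of length $n$ is described by
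\begin{equation}\label{eq:channel}
\bZ=\bA\bT+\bXi,\qquad \bA=\sqrt{\rho/N}\,\bG,\qquad \bT\in\CC^{N\times n},\quad\|\bT\|_F^2\le nN .
\end{equation}
Here $\bXi$ is a noise matrix, and the state $\bG\in\CC^{N_R\times N}$ is independent of $\bXi$ and known only to Terminal $B$. We write $\bS=\bA^H\bA$.

By the \emph{large Rayleigh model} we mean that $\bG$ has i.i.d.\ $\mathcal N_{\CC}(0,1)$ entries, $\rho>0$ is fixed, $N\to\infty$ and $N_R/N\to r\in(0,\infty)$. The block-length is a sequence $n=n(N)\ge1$. In this model $\|\bS\|\to\rho(1+\sqrt r)^2$ in probability. The eigenvalue distribution of $\bS$ converges in probability to a scaled Marchenko--Pastur law $\mu$, which is not a point mass \cite{TV}. We define the positive constants
\[
\bar C=\int\ln(1+s)\,d\mu(s),\qquad
\kappa=\sum_{j\ge2}\frac1{2j}\left(\int\Big(\frac s{1+s}\Big)^jd\mu(s)\right)^2 .
\]

For CR generation, the terminals observe the two components $X^k$ and $Y^k$ of a memoryless source $P_{XY}$ on finite alphabets, independent of $(\bG,\bXi)$. We take $k=nN$, which is one source pair per transmit antenna and channel use. In a \emph{protocol}, Terminal $A$ computes from $X^k$ a variable $K\in\mathcal K$ and an input $\bT$ satisfying \eqref{eq:channel}. Terminal $B$ computes $L\in\mathcal K$ from $(Y^k,\bZ,\bA)$. All these maps are deterministic.

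\subsection{Definitions and Main Results}
\begin{definition}
A code $\Gamma$ of size $M$ consists of codewords $\bT_1,\dots,\bT_M$ satisfying \eqref{eq:channel} and of disjoint decoding sets $\mathcal D_1,\dots,\mathcal D_M$, which may depend measurably on $\bA$. Its maximum and average error probabilities in state $\bA$ are denoted by $e(\Gamma,\bA)$ and $\bar e(\Gamma,\bA)$. The code is \emph{unitary} if $\bT_\ell\bT_\ell^H=n\bI$ for all $\ell$.
\end{definition}

\begin{definition}
For $\eta,\theta\in(0,1)$, let $M^*(n,\eta,\theta)$ be the largest size of a code with $\PP[e(\Gamma,\bA)\le\theta]\ge1-\eta$. Let $\bar M^*(n,\eta,\theta)$ be defined in the same way with $\bar e$ in place of $e$.
\end{definition}

The first of these is the criterion of \cite{EWDB}. Let $f(\bA,\bQ)=\ln\det(\bI+\bA\bQ\bA^H)$, and let $\mathcal Q$ be the set of positive semi-definite matrices with trace at most $N$. For Rayleigh fading with fixed antenna numbers, the outage capacity is \cite{EWDB,EWDB2}
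\[
C_\eta=\sup\Big\{R:\inf_{\bQ\in\mathcal Q}\PP[f(\bA,\bQ)<R]\le\eta\Big\}.
\]
For $n\ge N$, the mutual information of the isotropic unitary input is
\[
J(\bS)=I\big(\bV;\sqrt n\,\bS^{1/2}\bV+\bXi\big),\qquad \bV\text{ an $N\times n$ Haar frame}.
\]
It depends only on $n$ and the eigenvalues of $\bS$.

\begin{theorem}\label{thm:main}
In the large Rayleigh model there is a constant $\beta_0=\beta_0(\rho,r)$ with the following property. If $\eta,\theta\in(0,1)$ are fixed and $n\ge\beta_0N$, then
\begin{align}
\ln M^*(n,\eta,\theta)&=\E J(\bS)+O(n\sqrt N)\label{eq:main1}\\
&=nC_\eta-(\kappa+o(1))N^2+O\big(N^3/n+n\sqrt N\big),\label{eq:main2}
\end{align}
and unitary codes attain these expressions. The implied constants depend only on $\rho,r,\eta,\theta$.
\end{theorem}

Since $\E J(\bS)$ has order $nN$, \eqref{eq:main1} determines the optimal rate to first order. If $n/N\to\beta>\beta_0$, the rate per antenna is $\bar C-\kappa/\beta+O(\beta^{-2})+o(1)$. If $N\ll n\ll N^{3/2}$, the loss per block is $(\kappa+o(1))N^2$.

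\begin{corollary}\label{cor:iff}
In the large Rayleigh model, fix $\eta,\theta\in(0,1)$ and let $n=n(N)\ge1$ be arbitrary. Then
\[
\frac{\ln M^*(n,\eta,\theta)}{nC_\eta}\to1\quad\text{if and only if}\quad\frac nN\to\infty .
\]
If $n/N$ is bounded, the upper limit of this ratio is less than $1$. In contrast, $\liminf\ln\bar M^*(n,\eta,\theta)/(nC_\eta)\ge1$ for every sequence $n(N)$.
\end{corollary}

We turn to CR generation.

\begin{definition}
Fix $\eta\in(0,1)$ and a sequence $n(N)$. A number $H_0$ is an achievable $\eta$-outage CR rate if there is a constant $c$ such that, for all $\theta,\delta>0$ and all large $N$, some protocol satisfies
\[
\PP\big[\PP[K\ne L\mid\bA]\le\theta\big]\ge1-\eta,\qquad|\mathcal K|\le e^{ck},\qquad H(K)/k>H_0-\delta .
\]
The $\eta$-outage CR capacity is the largest such number.
\end{definition}

Let $C_{CR}(R)$ be the maximum of $I(U;X)$ over Markov chains $U-X-Y$ with $I(U;X)-I(U;Y)\le R$. This is the CR capacity with a noiseless one-way link of rate $R$ \cite[Theorem~4.1]{AC}.

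\begin{theorem}\label{thm:cr}
In the large Rayleigh model with $k=nN$ source pairs, the $\eta$-outage CR capacity equals $C_{CR}(\bar C)$ for every $\eta\in(0,1)$ and every sequence $n(N)\ge1$. If $n/N$ is bounded and $H(X|Y)\ge\bar C$, then for every $\theta\in(0,1)$
\begin{equation}\label{eq:sep}
C_{CR}(\bar C)>C_{CR}\Big(\limsup_{N\to\infty}\frac{\ln M^*(n,\eta,\theta)}{nN}\Big).
\end{equation}
\end{theorem}

\subsection{Auxiliary Results}
In this subsection $\bA$ is deterministic and $N_R$ is arbitrary. Let $s_1,\dots,s_N$ be the eigenvalues of $\bS$. Put $t_i=s_i/(1+s_i)$, let $\bar t$ be the mean of the $t_i$, and define
\[
\spr(\bS)=\frac1N\sum_i|t_i-\bar t|,\qquad
\Lambda(\bS)=\frac12\sum_{i,j=1}^N\big[-\ln(1-t_it_j)-t_it_j\big].
\]
If $\|\bS\|\le a$, then $0\le\Lambda(\bS)\le\frac12N^2\ln(1+a)$.

\begin{theorem}\label{thm:compound}
(a) For $a,\epsilon>0$ and $\theta\in(0,1)$ there are constants $c_1,N_0$ with the following property. If $N\ge N_0$, $n\ge2N$ and $\ln M\ge\epsilon nN$, then some unitary code of size $M$ satisfies $e(\Gamma,\bA)\le\theta$ for all $\bA$ with
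\begin{equation}\label{eq:admissible}
\|\bS\|\le a\quad\text{and}\quad J(\bS)\ge\ln M+c_1\sqrt{nN}.
\end{equation}

(b) For $a,\gamma>0$ there are constants $c_2,\beta_1$ with the following property. Let $n\ge\beta_1N$, $\|\bS\|\le a$ and $\spr(\bS)\ge\gamma$. Let $\bU$ be a Haar unitary $N\times N$ matrix, let $\theta\in(0,1)$, and put $\omega=\ln\frac2{1-\theta}$. If a code of size $M$ satisfies $\PP[e(\Gamma,\bA\bU^H)\le\theta]\ge p>0$, then
\[
\ln M\le J(\bS)+c_2\Big(\omega+\sqrt{nN\omega}+n\sqrt{N\ln(1/p)}+ne^{-N/2}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:J}
For $a>0$ there are constants $c_3,\beta_2$ such that, whenever $n\ge\beta_2N$ and $\|\bS\|\le a$,
\[
\big|J(\bS)-n\ln\det(\bI+\bS)+\Lambda(\bS)\big|\le c_3N^3/n .
\]
\end{theorem}

\begin{remark}
Theorems~\ref{thm:compound}(a) and~\ref{thm:J} also limit the loss for other state distributions. Suppose that for some $\bQ\in\mathcal Q$ and $R\ge2\epsilon N$, the event $\{\|\bA\bQ\bA^H\|\le a,\ f(\bA,\bQ)\ge R\}$ has probability at least $1-\eta$. Precoding with $\bQ^{1/2}$ gives $\ln M^*\ge nR-O(N^2+\sqrt{nN})$ once $N$ and $n/N$ are large.
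\end{remark}

The proofs use the following known facts.

\textbf{(F1) Concavity in $\bS$} \cite{PalV,PP,RPD}. Let $\bT$ have a law $\nu$ of bounded support. Then $I_\nu(\bS)=I(\bT;\bA\bT+\bXi)$ depends on $\bA$ only through $\bS$. It is concave in $\bS$, with gradient $\bE_\nu(\bS)=\E[(\bT-\E[\bT|\bZ])(\bT-\E[\bT|\bZ])^H]$. Thus, for positive semi-definite $\bS,\bS'$,
\begin{equation}\label{eq:tangent}
I_\nu(\bS')\le I_\nu(\bS)+\tr[\bE_\nu(\bS)(\bS'-\bS)].
\end{equation}
For the input $\sqrt n\,\bV$ we write $\bE(\bS)$. Comparison with the best linear estimator gives $\bE(\bS)\preceq n(\bI+\bS)^{-1}$.

\textbf{(F2) Concentration} \cite{BLM,MM}. A locally Lipschitz function $\phi$ of a noise matrix satisfies $\Var\phi\le\frac12\E\|\nabla\phi\|_F^2$. If $\phi$ is $\lambda$-Lipschitz in Frobenius norm, then $\PP[\phi-\E\phi\ge u]\le e^{-u^2/\lambda^2}$. For a $\lambda$-Lipschitz function of a Haar unitary $N\times N$ matrix, this probability is at most $e^{-cNu^2/\lambda^2}$, with an absolute constant $c>0$.

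\textbf{(F3) Wishart matrices} \cite{TV,Ver}. Let $\bW=\bXi\bXi^H$, where $\bXi$ is an $N\times m$ noise matrix and $m\ge N$. Its density is proportional to $(\det\bW)^{m-N}e^{-\tr\bW}$. With probability at least $1-2e^{-u}$, we have $\|\bW-m\bI\|\le c(\sqrt{m(N+u)}+N+u)$, with an absolute constant $c$. If $j=m-N\ge2$, then $\E\tr\bW^{-1}=N/j$ and $\E\tr\bW^{-2}=mN/(j^3-j)$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}
We first describe the states that occur with high probability.

\begin{lemma}\label{lem:logdet}
For every $\bQ\in\mathcal Q$, we have $\Var f(\bA,\bQ)\le\rho/2$ and $\E f(\bA,\bQ)\le\E f(\bA,\bI)$. Moreover, $C_\eta=\E f(\bA,\bI)+O(1)$ and $C_\eta/N\to\bar C$.
\end{lemma}
\begin{proof}
The gradient of $f$ in $\bA$ is $2(\bI+\bM\bM^H)^{-1}\bM\bQ^{1/2}$, where $\bM=\bA\bQ^{1/2}$. Its Frobenius norm is at most $\|\bQ^{1/2}\|_F\le\sqrt N$, so (F2) gives the variance bound. The mean is concave, increasing and unitarily invariant in $\bQ$, so it is largest at $\bI$ \cite{Telatar}. Chebyshev's inequality now gives $C_\eta=\E f(\bA,\bI)+O(1)$. The last claim follows because $f(\bA,\bI)/N\to\bar C$ in probability.
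\end{proof}

Put $a=\rho(2+\sqrt r)^2$. In probability, $\Lambda(\bS)/N^2\to\kappa$, and $\spr(\bS)$ tends to a positive number, which we call $2\gamma$. Choose $\epsilon_N\to0$ so that $\PP[|\Lambda(\bS)/N^2-\kappa|>\epsilon_N]\to0$. Call $\bA$ \emph{typical} if
\begin{gather*}
\|\bS\|\le a,\qquad\spr(\bS)\ge\gamma,\qquad|\Lambda(\bS)/N^2-\kappa|\le\epsilon_N,\\
|f(\bA,\bI)-C_\eta|\le\sqrt N,\qquad|J(\bS)-\E J(\bS)|\le n\sqrt N .
\end{gather*}

\begin{lemma}\label{lem:typical}
Let $n\ge\max(1,\beta_2)N$. Then $\bA$ is typical with probability tending to one, and for large $N$
\begin{equation}\label{eq:EJ}
\big|\E J(\bS)-nC_\eta+\kappa N^2\big|\le c_3N^3/n+2n\sqrt N+\epsilon_NN^2 .
\end{equation}
\end{lemma}
\begin{proof}
By (F1), $|J(\bS)-J(\bS')|\le n\sqrt N\|\bS-\bS'\|_F$. The gradient of $J(\bA^H\bA)$ in $\bA$ therefore has norm at most $2n\sqrt N\|\bA\|$, and (F2) gives $\Var J(\bS)=O(n^2)$. Chebyshev's inequality and Lemma~\ref{lem:logdet} prove the first claim. To obtain \eqref{eq:EJ}, apply Theorem~\ref{thm:J} to any typical $\bA$.
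\end{proof}

Fix $\beta_0\ge\max(2,\beta_1,\beta_2)$ so large that \eqref{eq:EJ} implies $\E J(\bS)\ge\bar CnN/2$ for all large $N$ and all $n\ge\beta_0N$. By \eqref{eq:EJ}, it suffices to prove \eqref{eq:main1}.

\subsection{Direct Proof}
Apply Theorem~\ref{thm:compound}(a) with $\epsilon=\bar C/4$ and
\[
M=\big\lfloor\exp\big(\E J(\bS)-n\sqrt N-c_1\sqrt{nN}\big)\big\rfloor .
\]
Every typical state satisfies \eqref{eq:admissible}. For large $N$, the resulting unitary code therefore has outage probability at most $\eta$.

\subsection{Converse Proof}
Let $\Gamma$ satisfy $\PP[e(\Gamma,\bA)\le\theta]\ge1-\eta$, and let $\bU$ be an independent Haar unitary matrix. The matrices $\bA\bU^H$ and $\bA$ have the same law. By Fubini's theorem and Lemma~\ref{lem:typical}, for large $N$ there is a typical $\bA_0$ with $\PP[e(\Gamma,\bA_0\bU^H)\le\theta]\ge(1-\eta)/2$. Theorem~\ref{thm:compound}(b) gives
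\begin{equation}\label{eq:conv}
\ln M^*(n,\eta,\theta)\le\E J(\bS)+O\big(\omega+\sqrt{nN\omega}+n\sqrt N\big),
\end{equation}
uniformly in $\theta$. For fixed $\theta$, this proves \eqref{eq:main1}.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:iff}}
If $n/N\to\infty$, the ratio tends to one by \eqref{eq:main2}. Now consider those $N$ for which $n\le\beta N$, where $\beta$ is a constant. We may enlarge $\beta$ so that $\beta\ge\beta_0$ and $c_3/\beta\le\kappa/2$. Put $j=\lceil\beta N/n\rceil$, so that $\beta N\le jn\le2\beta N$.

Use an optimal code $j$ times in a row. This gives a code of length $jn$ and size $(M^*)^j$. Its maximum error is at most $1-(1-\theta)^j$ in every state in which the original code has maximum error at most $\theta$. For this error level, $\omega=O(j)=O(N)$. Hence \eqref{eq:conv} and \eqref{eq:EJ}, applied at length $jn$, give
\[
j\ln M^*\le jnC_\eta-(\kappa/2-o(1))N^2,
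\qquad\text{so that}\qquad
\frac{\ln M^*}n\le C_\eta-\Big(\frac\kappa{4\beta}-o(1)\Big)N .
\]
Since $C_\eta/N\to\bar C$, this proves the claims about $M^*$. The claim about $\bar M^*$ follows from Markov's inequality and the next lemma. The lemma is standard; see \cite{HCP} for much finer estimates.

\begin{lemma}\label{lem:avg}
Let $0<R<\bar C$ and $n=n(N)\ge1$. For each $N$, let a distribution on at most $e^{nNR}$ messages be given. There are codes whose error probability, averaged over this distribution and over $\bA$, tends to zero.
\end{lemma}
\begin{proof}
Choose $\delta>0$ with $\bar C+\ln(1-\delta)>R$, and draw all codeword entries independently from $\mathcal N_{\CC}(0,1-\delta)$. Given $\bA$, the information density has mean $nf(\bA,(1-\delta)\bI)$ and variance at most $2nN$. It therefore exceeds $nNR+\sqrt{nN}$ with probability tending to one. With threshold decoding at this level, the ensemble error probability tends to zero, and it is the same for every message. A codeword violates the power constraint with vanishing probability. In that case we send $\mathbf 0$ and count an error. Some realization of the codebook is at least as good as the ensemble average.
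\end{proof}

\section{Proof of Theorem \ref{thm:cr}}\label{sec:p2}
The function $C_{CR}$ is nondecreasing, and it is concave by time sharing. In particular it is continuous at $\bar C$. We have $C_{CR}(R)\le R+I(X;Y)<H(X)$ for $R<H(X|Y)$, while $C_{CR}(H(X|Y))=H(X)$. So $C_{CR}$ is strictly increasing on $[0,H(X|Y)]$, and \eqref{eq:sep} follows from Corollary~\ref{cor:iff}. It remains to determine the capacity. We follow \cite{AC,EWDB}, with a different channel code.

\subsection{Direct Proof}
Fix $0<R<\bar C$ and $\theta,\delta>0$. By \cite[Theorem~4.1]{AC}, for large $k$ there is a protocol for a noiseless link with at most $e^{kR}$ messages such that $\PP[K\ne L]\le\theta/2$, $|\mathcal K|\le e^{ck}$ and $H(K)/k>C_{CR}(R)-\delta$. Send its message with the code that Lemma~\ref{lem:avg} provides for the distribution of this message. By Markov's inequality, for large $N$ the message is wrongly decoded with probability at most $\theta/2$, outside a set of states of probability at most $\eta$. So $C_{CR}(R)$ is achievable. Let $R\uparrow\bar C$; we can keep $c=\ln|\mathcal X|$, where $\mathcal X$ is the alphabet of $X$.

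\subsection{Converse Proof}
Consider a protocol with parameters $\theta$ and $c$, and put $\bQ=\E[\bT\bT^H]/n\in\mathcal Q$. By Lemma~\ref{lem:logdet}, $f(\bA,\bQ)\le C_\eta+\sqrt N$ with probability tending to one. For large $N$, some state satisfies both this bound and $\PP[K\ne L\mid\bA]\le\theta$. In that state, Fano's inequality and the Gaussian maximum entropy bound give
\[
H(K|Y^k)\le I(\bT;\bZ)+\ln2+\theta ck\le nf(\bA,\bQ)+\ln2+\theta ck\le k(\bar C+\theta c+o(1)).
\]
Every function $K$ of $X^k$ satisfies $H(K)/k\le C_{CR}(H(K|Y^k)/k)$. This is the single-letterization step of \cite{AC}; see also \cite[Section~IV-B]{EWDB}. Let $N\to\infty$ and then $\theta\to0$.\hfill$\square$

\section{Proof of Theorem \ref{thm:compound}}\label{sec:p3}
Let $\|\bS\|\le a$, and let $\nu$ be a law on inputs satisfying \eqref{eq:channel}. Write $w(\bZ|\bT)$ for the channel density, $q$ for the output density and $\imath(\bT;\bZ)=\ln(w(\bZ|\bT)/q(\bZ))$. The gradient of $\imath$ in $\bZ$ is $2\bA(\bT-\hat\bT)$, where $\hat\bT$ is the posterior mean of the input. Its norm is at most $4\sqrt{anN}$. By (F2), when a fixed admissible $\bT$ is sent,
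\begin{equation}\label{eq:infoconc}
\PP\big[\pm(\imath(\bT;\bZ)-\E\,\imath(\bT;\bZ))\ge u\big]\le\exp\big(-u^2/(16anN)\big).
\end{equation}

\subsection{Direct Proof}
We may assume $N_R\le N$, because the receiver can project onto an $N$-dimensional space that contains the range of $\bA$. Let $\mathcal A$ be the set of matrices satisfying \eqref{eq:admissible}, and assume that it is not empty. Since $J(\bS)\le n\tr\bS$, we have $\ln M\le anN$, and $\tr\bS\ge\epsilon N$ on $\mathcal A$. So every such $\bS$ has at least $d=\lceil\epsilon N/(2a)\rceil$ eigenvalues that are at least $\epsilon/2$.

Let $\bT_\ell=\sqrt n\,\bV_\ell$, where the $\bV_\ell$ are independent Haar frames. Put $\delta=n^{-1/4}$. Call two frames $\bV,\bV'$ \emph{close} if $\|x^H(\bV-\bV')\|\le\delta$ for all unit vectors $x$ in some $d$-dimensional subspace of $\CC^N$. If $\bV_\ell$ and $\bV_j$ are not close, then the span of the top $d$ eigenvectors of $\bS$ contains a unit vector $x$ that violates this bound. Since $\bS\succeq\frac\epsilon2xx^H$, we get
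\begin{equation}\label{eq:dist}
\|\bA(\bT_\ell-\bT_j)\|_F^2\ge\epsilon\sqrt n/2\qquad\text{for all }\bA\in\mathcal A .
\end{equation}

\begin{lemma}\label{lem:close}
The probability that the codebook contains a close pair tends to zero as $N\to\infty$, uniformly in $n\ge2N$.
\end{lemma}
\begin{proof}
Every $d$-dimensional subspace has an orthonormal basis $x_1,\dots,x_d$ in which the first $i-1$ coordinates of $x_i$ vanish. To see this, choose the vectors in the order $x_d,\dots,x_1$. Cover the unit sphere of $\CC^{N-i+1}$ by at most $(3/\delta)^{2(N-i+1)}$ balls of radius $\delta$. From every product of such balls that contains an orthonormal system, select one. If $\bV$ and $\bV'$ are close, some selected system satisfies $\|x_i^H(\bV-\bV')\|\le5\delta$ for all $i$, because $\|\bV-\bV'\|\le2$.

Fix a selected system. Given $\bV'$ and $x_1^H\bV,\dots,x_{i-1}^H\bV$, the vector $x_i^H\bV$ is uniform on the unit sphere of a space of complex dimension $n-i+1$. If it lies within $u\le1$ of a given unit vector, their inner product has squared modulus at least $1-u^2$. This has probability at most $u^{2(n-i)}$. So, for large $N$, a given pair is close with probability at most
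\[
\prod_{i=1}^d(3/\delta)^{2(N-i+1)}(5\delta)^{2(n-i)}\le\big(15^{2n}\delta^{2(n-N-1)}\big)^d\le\big(225\,n^{-1/6}\big)^{nd}.
\]
There are at most $e^{2anN}$ pairs, and $d\ge\epsilon N/(2a)$. The union bound proves the lemma.
\end{proof}

The next step uses a doubly exponential bound, as in the theory of arbitrarily varying channels \cite{CK}. Fix $\bA\in\mathcal A$, let $\nu$ be the law of $\sqrt n\,\bV$, and put $\tau=\ln(8M/\theta)$. Under maximum likelihood decoding, the error probability of message $\ell$ is at most
\[
\PP_\ell[\imath(\bT_\ell;\bZ)<\tau]+\sum_{j\ne\ell}\pi_{\ell j},
\qquad\pi_{\ell j}=\PP_\ell\big[\imath(\bT_j;\bZ)\ge\max\{\tau,\imath(\bT_\ell;\bZ)\}\big],
\]
where $\PP_\ell$ refers to the noise when $\bT_\ell$ is sent. By invariance under right multiplication with unitary matrices, $\imath(\bT_\ell;\bZ)$ has mean exactly $J(\bS)$ for \emph{every} unitary codeword. By \eqref{eq:infoconc}, the first term is at most $\theta/4$ if $c_1$ is large enough.

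Given $\bT_\ell$, the variables $\pi_{\ell j}$, $j\ne\ell$, are independent. Their means are at most $e^{-\tau}$, because $e^{\imath(\bT_j;\bZ)}$ has mean one for each fixed $\bZ$. If there is no close pair, \eqref{eq:dist} and the Gaussian tail bound give $\pi_{\ell j}\le\pi_0:=e^{-\epsilon\sqrt n/8}$. Using $e^x\le1+(e-1)x$ on $[0,1]$ and Markov's inequality, we obtain
\[
\PP\Big[\sum_{j\ne\ell}\min(\pi_{\ell j},\pi_0)\ge\frac\theta4\Big]
\le\exp\Big(\frac{(e-1)\theta/8-\theta/4}{\pi_0}\Big)\le\exp\Big(-\frac\theta{30\pi_0}\Big).
\]
Choose a net in $\mathcal A$ of radius $\theta/(4\sqrt{nN})$ in operator norm, with $\exp(O(N^2\ln n))$ points. Since $1/\pi_0$ exceeds every power of $n$ for large $n$, we can take a union bound over the messages and the net. Together with Lemma~\ref{lem:close}, this yields a unitary code with maximum error at most $\theta/2$ at every net point.

For any other $\bA\in\mathcal A$, use the decoder of a nearest net point $\bA'$. By Pinsker's inequality, the two output laws for $\bT_\ell$ differ in total variation by at most $\|(\bA-\bA')\bT_\ell\|_F\le\theta/4$. This proves part (a).\hfill$\square$

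\subsection{Converse Proof}
In this subsection, implied constants depend only on $a$ and $\gamma$. We take $\beta_1\ge4$ and enlarge it as needed. Since $\bU$ is Haar distributed, we may assume that $\bS$ is diagonal.

Let $\bSi_\ell=\bT_\ell\bT_\ell^H/n$ be the Gram matrices of the codewords. Their traces lie in $[0,N]$. We pass to a subcode of size $M'\ge M/(nN)$ on which the traces differ by at most $1/n$. From now on, $\nu$ denotes a distribution on the messages of this subcode, and also the input law that it induces. Define
\[
\varepsilon(\bU)=\max_\nu\big[H(\nu)-I_\nu(\bU\bS\bU^H)\big].
\]
The first lemma is the only place where maximum error is used. It allows us to choose $\nu$ after seeing the state. Its first half is a known strengthening of Fano's inequality that goes back to Augustin; see \cite{PV}.

\begin{lemma}\label{lem:fano}
We have $\E\,\varepsilon(\bU)\le\omega+4\sqrt{anN\omega}+O\big(n\sqrt{N\ln(1/p)}\big)$.
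\end{lemma}
\begin{proof}
Consider a state $\bA\bU^H$ with maximum error at most $\theta$, and any $\nu$. Let $d_\ell$ be the mean of $\imath(\bT_\ell;\bZ)$ when $\bT_\ell$ is sent, and put $u=4\sqrt{anN\omega}$. By \eqref{eq:infoconc},
\[
\PP_\ell\big[\bZ\in\mathcal D_\ell,\ \imath(\bT_\ell;\bZ)\le d_\ell+u\big]\ge1-\theta-e^{-\omega}=e^{-\omega}.
\]
Hence $q(\mathcal D_\ell)\ge e^{-d_\ell-u-\omega}$. The decoding sets are disjoint, so $\sum_\ell e^{-d_\ell}\le e^{u+\omega}$. By Jensen's inequality,
\[
H(\nu)-I_\nu(\bU\bS\bU^H)=\sum_\ell\nu(\ell)\ln\frac{e^{-d_\ell}}{\nu(\ell)}\le u+\omega .
\]
Thus $\varepsilon(\bU)\le u+\omega$ with probability at least $p$.

Since $\tr\bE_\nu\le nN$, \eqref{eq:tangent} gives $|I_\nu(\bS')-I_\nu(\bS'')|\le nN\|\bS'-\bS''\|$. So $\varepsilon$ is $2anN$-Lipschitz, and the lemma follows from (F2) applied to $-\varepsilon$.
\end{proof}

Next we bound the information carried by the Gram matrix. For $m\ge N$ and $\bOm\succeq0$, let $\Wi_m(\bOm)$ be the noncentral Wishart law. This is the law of $(\bM+\bXi)(\bM+\bXi)^H$, where $\bM$ is any $N\times m$ matrix with $\bM\bM^H=\bOm$. A Gaussian integral shows that, for $\bTh\succ-\bI$,
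\begin{equation}\label{eq:laplace}
\E e^{-\tr(\bTh\bW)}=\det(\bI+\bTh)^{-m}\exp\big(-\tr[\bTh(\bI+\bTh)^{-1}\bOm]\big).
\end{equation}
In particular, $\Wi_m(\bOm)*\Wi_{m'}(\bOm')=\Wi_{m+m'}(\bOm+\bOm')$.

\begin{lemma}\label{lem:wishart}
If $n\ge4N$ and $\bOm,\bOm'\succeq0$, then $D(\Wi_n(\bOm)\|\Wi_n(\bOm'))\le8\|\bOm-\bOm'\|_F^2/n$.
\end{lemma}
\begin{proof}
Put $\bDe=\bOm'-\bOm$ and $m=n-2N\ge n/2$. We first show that
\begin{equation}\label{eq:small}
\|\bDe\|\le n/4\quad\Longrightarrow\quad D(\Wi_{n-N}(\bOm)\|\Wi_{n-N}(\bOm'))\le4\|\bDe\|_F^2/n .
\end{equation}
By lower semicontinuity of $D$, we may add a small multiple of $\bI$ to both matrices and assume that they are positive definite. For $u\in[0,1]$, let $\bOm_u=\bOm+u\bDe$ and $P_u=\Wi_{n-N}(\bOm_u)$. The density of $P_u$ with respect to $\Wi_{n-N}(\mathbf 0)$ is
\[
p_u(\bZ\bZ^H)=e^{-\tr\bOm_u}\,\E_{\bV}\exp\big(2\operatorname{Re}\tr(\bOm_u^{1/2}\bV\bZ^H)\big),
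\]
where $\bV$ is an $N\times(n-N)$ Haar frame. The function $\psi_u=\partial_u\ln p_u$ grows at most linearly in $\|\bZ\|_F$, uniformly in $u$. This justifies the differentiations below.

Let $\bW_1\sim\Wi_N(\bOm_u)$ and $\bW_2\sim\Wi_m(\mathbf 0)$ be independent, so that $\bW=\bW_1+\bW_2\sim P_u$. Put $\xi=\tr[\bDe(\bW_2/m-\bI)]$. Differentiate \eqref{eq:laplace} for $\bW$ in $u$, and for $\bW_2$ in $\bTh$. This gives, for $\bTh\succeq0$,
\[
\E\big[\psi_u(\bW)e^{-\tr(\bTh\bW)}\big]
=-\tr[\bTh(\bI+\bTh)^{-1}\bDe]\;\E e^{-\tr(\bTh\bW)}
=\E\big[\xi\,e^{-\tr(\bTh\bW)}\big].
\]
By uniqueness of Laplace transforms, $\psi_u(\bW)=\E[\xi|\bW]$. We have $\|\bDe\|/m\le1/2$, and $x-\ln(1+x)\le x^2$ for $|x|\le1/2$. So Jensen's inequality yields
\[
\ln\E_{P_u}e^{-\psi_u}\le\ln\E e^{-\xi}=\tr\bDe-m\ln\det(\bI+\bDe/m)\le\|\bDe\|_F^2/m .
\]
Let $g(u)=D(P_0\|P_u)$. By the Donsker--Varadhan inequality, $g'(u)=\E_{P_0}[-\psi_u]\le g(u)+\|\bDe\|_F^2/m$. Since $g(0)=0$, we get $g(1)\le(e-1)\|\bDe\|_F^2/m$. This proves \eqref{eq:small}.

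For the general case, put $\lambda=n/4$, $\phi_1(x)=\lambda x/(\lambda+x)$ and $\phi_2(x)=x/\sqrt{\lambda+x}$. Then $x=\phi_1(x)+\phi_2(x)^2$, so
\[
\Wi_n(\bOm)=\Wi_{n-N}(\phi_1(\bOm))*\Wi_N(\phi_2(\bOm)^2),
\]
and likewise for $\bOm'$. On $[0,\infty)$, the function $\phi_1$ is $1$-Lipschitz with values in $[0,n/4]$, and $\phi_2$ is $\lambda^{-1/2}$-Lipschitz. The same Lipschitz constants hold for matrices in Frobenius norm. Indeed, if $(x_i,v_i)$ and $(x'_j,v'_j)$ are the eigenpairs of $\bOm$ and $\bOm'$, then $\|\phi(\bOm)-\phi(\bOm')\|_F^2=\sum_{i,j}|\phi(x_i)-\phi(x'_j)|^2|v_i^Hv'_j|^2$.

By data processing, the divergence is at most the sum of the divergences of the two factors. The first is at most $4\|\bDe\|_F^2/n$ by \eqref{eq:small}. The second is at most the divergence between $\phi_2(\bOm)+\bXi$ and $\phi_2(\bOm')+\bXi$. This equals $\|\phi_2(\bOm)-\phi_2(\bOm')\|_F^2\le4\|\bDe\|_F^2/n$.
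\end{proof}

Define $\bF=\bS^{1/2}\bE(\bS)\bS^{1/2}/n\succeq0$. The law of $\bV$ is invariant under left multiplication with unitary matrices. Replacing $\bS$ by $\bU\bS\bU^H$ therefore replaces $\bF$ by $\bU\bF\bU^H$. Taking $\bU$ diagonal shows that $\bF$ is diagonal.

\begin{lemma}\label{lem:gain}
Let $\bar\bSi_\nu$ and $\Var_\nu(\bSi)$ be the mean and variance of the Gram matrix under $\nu$. For all $\nu$ and all unitary $\bU$,
\[
I_\nu(\bU\bS\bU^H)\le J(\bS)+n\tr\big(\bU\bF^\circ\bU^H\bar\bSi_\nu\big)+16a^2n\Var_\nu(\bSi).
\]
\end{lemma}
\begin{proof}
Write $\bS'=\bU\bS\bU^H$. Multiplying the input on the right by a fixed unitary matrix does not change the mutual information. By concavity in the input law, multiplying by an independent Haar unitary matrix cannot decrease it. The new input has the law of $\sqrt n\,\bSi^{1/2}\bV$, where the Haar frame $\bV$ is independent of $\bSi$. Let $\bZ=\sqrt n\,\bS'^{1/2}\bSi^{1/2}\bV+\bXi$. Then
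\[
I_\nu(\bS')\le I(\bV;\bZ|\bSi)+I(\bSi;\bZ).
\]
The matrices $\bSi^{1/2}\bS'\bSi^{1/2}$ and $\bS'^{1/2}\bSi\bS'^{1/2}$ have the same eigenvalues. By \eqref{eq:tangent},
\[
I(\bV;\bZ|\bSi)=\E J(\bS'^{1/2}\bSi\bS'^{1/2})\le J(\bS)+n\tr\big[\bU\bF\bU^H(\bar\bSi_\nu-\bI)\big].
\]
The last trace is at most $\tr(\bU\bF^\circ\bU^H\bar\bSi_\nu)$, because $\tr\bF\ge0$ and $\tr\bar\bSi_\nu\le N$.

Given $\bSi$, the law of $\bZ$ is invariant under right multiplication with unitary matrices. So $\bZ\bZ^H$ is a sufficient statistic for $\bSi$, and its conditional law is $\Wi_n(n\bS'^{1/2}\bSi\bS'^{1/2})$. Let $\tilde\bSi$ be an independent copy of $\bSi$. Convexity of $D$ and Lemma~\ref{lem:wishart} give
\[
I(\bSi;\bZ)\le8a^2n\,\E\|\bSi-\tilde\bSi\|_F^2=16a^2n\Var_\nu(\bSi).\qedhere
\]
\end{proof}

We want to choose $\nu$ so that the linear term in Lemma~\ref{lem:gain} outweighs the variance term. For this we extract a Gaussian matrix from $\bU\bF^\circ\bU^H$. Let $\bB$ be a standard Gaussian vector in the Euclidean space of traceless Hermitian matrices. Since $\E\|\bB\|=O(\sqrt N)$, Gaussian concentration provides an absolute constant $c_0$ with
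\begin{equation}\label{eq:tail}
\E\big[\|\bB\|\,\mathbf 1\{\|\bB\|>c_0\sqrt N\}\big]\le e^{-N}.
\end{equation}

\begin{lemma}\label{lem:coupling}
Put $\zeta=\gamma/(4c_0\sqrt N)$. If $\beta_1$ is large enough, then $\bB$ and a Haar unitary matrix $\bU$ can be coupled so that
\[
\E[\bU\bF^\circ\bU^H\mid\bB]=-\zeta\,\bB\,\mathbf 1\{\|\bB\|\le c_0\sqrt N\}.
\]
\end{lemma}
\begin{proof}
We first show that the diagonal entries $F_i$ of $\bF$ are spread out. By (F1), $F_i\le t_i$. Put $x=\sqrt{N/n}$. By \eqref{eq:tangent} and Theorem~\ref{thm:J}, applied with $2a$,
\[
nx\sum_iF_i\ge J((1+x)\bS)-J(\bS)\ge n\sum_i\ln(1+xt_i)-O(N^2)\ge nx\sum_it_i-O(N^2).
\]
So $\sum_i|t_i-F_i|=O(N\sqrt{N/n})$, which is at most $\gamma N/4$ for large $\beta_1$. The diagonal $F^\circ$ of $\bF^\circ$ then satisfies $\sum_i|F_i^\circ|\ge\gamma N/2$.

Let $\chi(j)$ be the sum of the $j$ largest entries of $F^\circ$. This function is concave, vanishes at $0$ and $N$, and has maximum at least $\gamma N/4$. Hence $\chi(j)\ge\frac\gamma4\min(j,N-j)$. If $y\in\mathbb R^N$ has sum zero and $\|y\|_\infty\le\gamma/4$, then any $j$ of its entries sum to at most $\frac\gamma4\min(j,N-j)$. So $y$ is majorized by $F^\circ$. By Rado's theorem \cite{MOA}, $y$ is a convex combination of permutations of $F^\circ$. The weights can be chosen measurably in $y$, by triangulating the convex hull of these permutations.

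Realize $\bB$ as $\bU_0\operatorname{diag}(z)\bU_0^H$, where $\bU_0$ is Haar distributed and independent of the eigenvalue vector $z$. Take $y=-\zeta z\,\mathbf 1\{\|z\|_\infty\le c_0\sqrt N\}$. Given $z$, and independently of $\bU_0$, draw a permutation matrix $\boldsymbol\Pi$ with $\E[\boldsymbol\Pi\bF^\circ\boldsymbol\Pi^H|z]=\operatorname{diag}(y)$. Then $\bU=\bU_0\boldsymbol\Pi$ is Haar distributed and has the required property.
\end{proof}

We can now finish the proof. Put $b=n\zeta/2$ and consider the random message distribution
\[
\nu_{\bB}(\ell)=\frac{\exp(b\tr(\bB\bSi_\ell))}{\sum_j\exp(b\tr(\bB\bSi_j))}.
\]
Let $\bar\bSi_{\bB}$ be its mean Gram matrix, and put $v=\E\Var_{\nu_{\bB}}(\bSi^\circ)$. The divergence of the vector field $\bB\mapsto\bar\bSi^\circ_{\bB}$ is $b\Var_{\nu_{\bB}}(\bSi^\circ)$. Gaussian integration by parts, used here as in spin glass theory \cite{Tal}, gives
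\begin{equation}\label{eq:ibp}
\E\tr(\bB\bar\bSi_{\bB})=bv .
\end{equation}
By Jensen's inequality and $\E\bB=\mathbf 0$, we have $\E\ln\sum_j\exp(b\tr(\bB\bSi_j))\ge\ln M'$. Together with \eqref{eq:ibp}, this yields
\begin{equation}\label{eq:entropy}
\E H(\nu_{\bB})\ge\ln M'-b^2v .
\end{equation}
Couple $\bU$ to $\bB$ as in Lemma~\ref{lem:coupling}. Since $|\tr(\bB\bar\bSi_{\bB})|\le N\|\bB\|$, \eqref{eq:tail} and \eqref{eq:ibp} give
\begin{equation}\label{eq:energy}
\E\tr\big(\bU\bF^\circ\bU^H\bar\bSi_{\bB}\big)\le-\zeta bv+\zeta Ne^{-N}.
\end{equation}
For every realization, $H(\nu_{\bB})\le\varepsilon(\bU)+I_{\nu_{\bB}}(\bU\bS\bU^H)$. By the choice of the subcode, $\Var_\nu(\bSi)\le\Var_\nu(\bSi^\circ)+n^{-2}$. We take expectations and apply Lemma~\ref{lem:gain}, \eqref{eq:entropy} and \eqref{eq:energy}:
\[
\ln M'\le J(\bS)+\E\,\varepsilon(\bU)+\big(b^2-n\zeta b+16a^2n\big)v+n\zeta Ne^{-N}+16a^2/n .
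\]
The coefficient of $v$ equals
\[
16a^2n-\frac{\gamma^2n^2}{64c_0^2N},
\]
which is at most zero once $n/N\ge(32ac_0/\gamma)^2$. Lemma~\ref{lem:fano} and $\ln M\le\ln M'+\ln(nN)$ now prove part (b).\hfill$\square$

\section{Proof of Theorem \ref{thm:J}}\label{sec:p4}
In this section, implied constants depend only on $a$, and $n/N$ is at least a large constant. We take $\bS$ diagonal and put
\[
\bZ=\sqrt n\,\bS^{1/2}\bV+\bXi,\qquad
\bR=\tfrac1n(\bI+\bS)^{-1/2}\bZ\bZ^H(\bI+\bS)^{-1/2}.
\]
Let $\bR_0$ denote $\bR$ in the case $\bS=\mathbf 0$. Both matrices have mean $\bI$.

Let $\bZ'$ have i.i.d.\ $\mathcal N_{\CC}(0,\bI+\bS)$ columns. Since $\E\bZ\bZ^H=\E\bZ'\bZ'^H$,
\[
n\ln\det(\bI+\bS)-J(\bS)=h(\bZ')-h(\bZ)=D(P_{\bZ}\|P_{\bZ'}).
\]
Both laws are invariant under right multiplication with unitary matrices, so this divergence equals $D(P_{\bR}\|P_{\bR_0})$. The density of $\bR_0$ is proportional to $(\det\bR_0)^{n-N}e^{-n\tr\bR_0}$. Therefore
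\begin{equation}\label{eq:loss}
n\ln\det(\bI+\bS)-J(\bS)=h(\bR_0)-h(\bR)+(n-N)\big(\E\ln\det\bR_0-\E\ln\det\bR\big).
\end{equation}

The law of $\bZ\bZ^H$ does not change if $\bV$ is replaced by a fixed frame. Choose $\bV=[\bI\ \mathbf 0]$ and put $m=n-N$. Then
\begin{equation}\label{eq:decomp}
\bZ\bZ^H-n(\bI+\bS)=\sqrt n\,\bL+(\bXi_1\bXi_1^H-N\bI)+(\bW-m\bI),
\end{equation}
where $\bXi_1$ is an $N\times N$ noise matrix, $\bL=\bS^{1/2}\bXi_1^H+\bXi_1\bS^{1/2}$, and $\bW\sim\Wi_m(\mathbf 0)$ is independent of $\bXi_1$.

We use the orthonormal coordinates $M_{ii}$, $\sqrt2\operatorname{Re}M_{ij}$ for $i<j$, and $\sqrt2\operatorname{Im}M_{ij}$ for $i>j$. The three terms in \eqref{eq:decomp} are uncorrelated. Their covariance matrices are diagonal, with entries $n(s_i+s_j)$, $N$ and $m$, respectively. So $\bR$ has uncorrelated coordinates, with variances
\begin{equation}\label{eq:var}
\frac{1+s_i+s_j}{n(1+s_i)(1+s_j)}=\frac{1-t_it_j}n .
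\end{equation}
The next lemma is a noncentral version of the Gaussian approximation of Wishart matrices; compare \cite{BG}.

\begin{lemma}\label{lem:h}
We have $h(\bR)=\frac12\sum_{i,j}\ln\big(2\pi e(1-t_it_j)/n\big)+O(N^3/n)$.
\end{lemma}
\begin{proof}
Let $\bB'$ be an independent standard Gaussian Hermitian matrix, and put $l=m-N$. The gradient of the log-density of $\bW$ is $l\bW^{-1}-\bI$. By (F3), its Fisher information is
\[
\mathcal I=\E\|l\bW^{-1}-\bI\|_F^2=\frac{N(lN+1)}{l^2-1}\le\frac{N^2}{l-1}.
\]
The covariance of $\bW$ is $m$ times the identity. The Gaussian logarithmic Sobolev inequality \cite{BLM} therefore gives
\[
D_0:=D(P_{\bW-m\bI}\|P_{\sqrt m\bB'})\le\tfrac12(m\mathcal I-N^2)=O(N^3/n).
\]
Now compare \eqref{eq:decomp} with the Gaussian matrix $\sqrt n\,\bL+\sqrt m\,\bB'$. By conditioning on $\bXi_1$, their divergence is at most
\[
D_0+\frac{\E\|\bXi_1\bXi_1^H-N\bI\|_F^2}{2m}=D_0+\frac{N^3}{2m}.
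\]
So the law of $\bR$ is within divergence $O(N^3/n)$ of some Gaussian law. Among Gaussian laws, the divergence is smallest for the one with matching mean and covariance, and there it equals the difference of the entropies. The claim follows from \eqref{eq:var}.
\end{proof}

\begin{lemma}\label{lem:det}
We have $\E\ln\det\bR=-\frac1{2n}\sum_{i,j}(1-t_it_j)+O(N^3/n^2)$.
\end{lemma}
\begin{proof}
For $x>0$,
\[
\big|\ln x-(x-1)+\tfrac12(x-1)^2-\tfrac13(x-1)^3\big|\le(x-1)^4\max(1,1/x).
\]
Apply this to the eigenvalues of $\bR$. The linear term has mean zero, and by \eqref{eq:var} the quadratic term gives the main term.

For the cubic term, replace $\bV$ by $N$ rows of the unitary Fourier matrix. Then $\bR=\frac1n\sum_{l=1}^ny_ly_l^H$, where the vectors $y_l$ are independent and their entries are Gaussian with second moment one. The centered summands are independent, so
\[
\E\tr(\bR-\bI)^3=n^{-3}\sum_l\E\tr\big(y_ly_l^H-\E y_ly_l^H\big)^3=O(N^3/n^2).
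\]

For the remainder, return to \eqref{eq:decomp}. Since $\bZ\bZ^H\succeq\bW$, we have $\lambda_{\min}(\bR)\ge\lambda_{\min}(\bW)/(n(1+a))$ and $\tr\bR^{-1}\le n(1+a)\tr\bW^{-1}$. The total remainder is at most
\[
4(1+a)N\|\bR-\bI\|^4+\tr(\bR^{-1})\,\mathbf 1\{\lambda_{\min}(\bW)<n/4\}.
\]
By \eqref{eq:decomp} and (F3), $\E\|\bR-\bI\|^4=O(N^2/n^2)$ and $\E(\tr\bR^{-1})^2=O(N^2)$, and the event in the indicator has probability exponentially small in $n$. By the Cauchy--Schwarz inequality, the remainder has mean $O(N^3/n^2)$.
\end{proof}

Insert Lemmas~\ref{lem:h} and~\ref{lem:det}, for $\bS$ and for $\mathbf 0$, into \eqref{eq:loss}. Its right-hand side becomes
\[
-\frac12\sum_{i,j}\ln(1-t_it_j)-\frac{n-N}{2n}\sum_{i,j}t_it_j+O(N^3/n)=\Lambda(\bS)+O(N^3/n).
\]
This proves Theorem~\ref{thm:J}.\hfill$\square$

\section{Conclusion}\label{sec:concl}
In the large Rayleigh model, the maximum-error outage capacity formula of \cite{EWDB} remains valid to first order exactly when $n/N\to\infty$. For $n\ge\beta_0N$, unitary codes are optimal to first order, and the rate loss per antenna is $\kappa N/n+O(N^2/n^2)+o(1)$. CR generation needs only a small average error, and with $nN$ source pairs it has no first-order loss at any block-length.

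For $n<\beta_0N$ we have proved that there is a loss, but we have not determined its size. We have also not tried to optimize $\beta_0$. It remains open whether the loss per block is still $(\kappa+o(1))N^2$ beyond the range $n\ll N^{3/2}$.

\end{document}
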